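# Membership-Mappings and a Fourth-Root Limit on Output-Wise Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The learning algorithm for variational membership-mappings is known to solve a min-max estimation problem for each output taken alone. This study determines how far that guarantee extends when $p$ outputs share $M\ge2$ inducing points and face one perturbation bounded in the Frobenius norm. Let $q=\min(M,p)$. In the worst case, the algorithm misses the joint min-max value by the factor $\frac12q^{1/4}+O(1)$, even if the perturbation radius is chosen in its favour. The loss is inherent in fitting the outputs separately. Suppose that each output is fitted by an arbitrary rule, aided by a common $B$-bit message computed from all the data. The best worst-case factor is then $\max\{1,qM/(M+B)\}^{1/4}$, up to absolute constants. As $q\to\infty$, it is asymptotic to $\frac12q^{1/4}$ if and only if $B=o(M)$. The lower bounds hold on Gaussian kernel matrices that the algorithm itself builds, using exact k-means, from inputs of dimension about $M$. For $B=0$, the best factor is also determined, up to absolute constants, for every individual design matrix.

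## I. Introduction

Robust least squares seeks the coefficients whose residual is smallest under the worst admissible perturbation of the data. For one output and a norm-bounded perturbation, the solution is a ridge estimate [1], [2]. A different uncertainty set leads to the Lasso [3]. The study in [4] characterizes when robustification coincides with adding a penalty, and bounds the difference between the two objectives in cases where it does not. For vector-valued models, it is a familiar observation that sensitivity to the input is governed by the spectral norm of the coefficient matrix [5], whereas ridge regression penalizes its Frobenius norm.

Membership-mappings [6] are kernel models from which deep autoencoders are composed. Kumar, Zhang, Fischer, and Freudenthaler [7] gave a globally convergent learning algorithm for them and built a secure distributed classifier on the resulting reconstruction errors. Their robustness theorem [7, Result 4] shows that the coefficient vector of each output solves a problem of the type studied in [1], with a radius depending on that output. The later kernel affine hull machines [8] also use one ridge parameter for all outputs.

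The models in [7] have up to 8192 outputs. A perturbation of the samples changes a single kernel matrix common to all of them, and the classifier uses the error of the whole output vector. It is therefore natural to ask whether the robustness theorem can be strengthened to cover the outputs jointly, either for the same algorithm or for any other that keeps its output-by-output structure. With $q=\min(M,p)$, and with the Frobenius-bounded perturbations of [7], we answer this by

1. proving a joint guarantee for the algorithm with the factor $\frac12q^{1/4}+O(1)$,
2. constructing data on which the algorithm loses this factor at every radius simultaneously,
3. determining, up to constants, the best worst-case factor of output-wise learners that share $B$ bits, together with the exact range of $B$ in which the leading constant $\frac12$ cannot be improved,
4. determining, up to constants, the best factor for each given design matrix when no bits are shared, and
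5. showing that the lower bound in 3) persists, up to a constant, when only actual displacements of the samples are admitted.

We are not aware of earlier lower bounds for output-wise learners in this problem. The obstacle is not computational, since the joint problem is an instance of structured robust least squares and is solved by a semidefinite program [1].

The main step is an inequality stating that a learner with a small residual and a small spectral norm must extract information about a hidden direction from individual output columns. We combine it with the device of conditioning on a few randomly chosen variables, known from [9], [10]. The matching upper bound uses a one-sided, rectangular version of a covering estimate for Schatten classes from [11].

Section II recalls the learning algorithm, and Section III analyzes its joint robustness. Section IV treats general output-wise learners, and Section V concludes. The proofs of the Results are in the appendices.

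## II. Review of Membership-Mappings

### A. Notations

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.
- $\mathbf e_j$ is the $j$-th unit vector and $\mathbf 1$ is the all-ones vector.
- The samples are $(x^i,y^i)\in\mathbb R^n\times\mathbb R^p$ for $i\le N$. The matrix $Y\in\mathbb R^{N\times p}$ has rows $(y^i)^T$ and columns $\mathrm y_j$.
- The inducing points are $a^1,\dots,a^M$ with $M\le N$, and $q=\min(M,p)$.

### B. The Learning Algorithm

Throughout, "the algorithm" means Algorithm 1 of [7]. It uses the kernel

$$kr(x,x')=\sigma^2\exp\Big(-\tfrac12\sum_k w_k(x_k-x'_k)^2\Big),\tag{1}$$

where $w_k^{-1/2}$ is the range of the $k$-th input coordinate. The inducing points are k-means centroids, which we take to be globally optimal. Let $K_{\mathrm{xa}}=(kr(x^i,a^m))$ and $K_{\mathrm{aa}}=(kr(a^l,a^m))$. The prediction at $x$ is $\alpha^T(kr(x,a^m))_{m\le M}$, with $\alpha\in\mathbb R^{M\times p}$. In the coordinates

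$$Z=K_{\mathrm{xa}}K_{\mathrm{aa}}^{-1/2},\qquad W=K_{\mathrm{aa}}^{1/2}\alpha,\tag{2}$$

the algorithm returns the ridge estimate

$$W_t=(Z^TZ+tI)^{-1}Z^TY,\qquad t=\tau+\hat\beta^{-1},\qquad \tau=\frac{N\sigma^2-\|Z\|_F^2}{M+0.1}.\tag{3}$$

The following facts about its parameter choices will be needed.

- The requested number $M$ of inducing points is retained if $\tau>0$.
- The value $\sigma^2=1$ is retained if it gives $\tau>2\|Y\|_F^2/(pN)$.
- $\hat\beta^{-1}$ is the unique solution of $\hat\beta^{-1}=\|Y-ZW_t\|_F^2/(pN)$. In particular, $0\le\hat\beta^{-1}\le\|Y\|_F^2/(pN)$.

In an *autoencoder dataset*, $x^i$ consists of the coordinates of $y^i$ along the $n$ leading eigenvectors of the sample covariance of the outputs. This is the first layer of the deep model in [7].

## III. Joint Robustness of the Learning Algorithm

### A. A Joint Min-Max Problem

**Definition 1 (Joint Worst-Case Residual).** For $\delta>0$, let

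$$J_\delta(W)=\max_{\|[\Delta_x\ \Delta_y]\|_F\le\delta}\|Y+\Delta_y-(Z+\Delta_x)W\|_F,\qquad J_\delta^*=\min_WJ_\delta(W).\tag{4}$$

For $p=1$ this is exactly the problem of [7, Result 4], which provides a radius at which $J_\delta(W_t)=J^*_\delta$.

Three elementary bounds will be used. Write $E=Y-ZW$. Then

$$J_\delta(W)^2\ge\|E\|_F^2+\delta^2(1+\|W\|^2),\tag{5}$$

$$J_\delta(W)\le\sqrt{\|E\|_F^2+\delta^2\|W\|^2}+\delta\qquad\text{if }EW^T=0,\tag{6}$$

$$\|DE+\Delta_y-\Delta_xHW\|_F\le J_\delta(W),\tag{7}$$

where (7) holds for every admissible perturbation and all square matrices $D,H$ of spectral norm at most one.

For (5), a rank-one perturbation gives $\|\Delta_y-\Delta_xW\|_F^2=\delta^2(1+\|W\|^2)$, and one of its two signs makes the cross term with $E$ nonnegative. For (6), note that $\langle E,\Delta_xW\rangle=0$. For (7), $D$ is a convex combination of orthogonal matrices, so we may assume it is orthogonal. The perturbation $D^T[\Delta_xH\ \ \Delta_y]$ is then admissible.

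### B. An Upper Bound

**Result 1 (Joint Robustness).** For all $Z$, $Y$, and $t>0$, the radius $\delta=q^{1/4}\sqrt t$ satisfies

$$J_\delta(W_t)\le\Big(1+\tfrac12\sqrt{1+\sqrt q}\Big)J^*_\delta.\tag{8}$$

*Proof:* See Appendix A. ∎

### C. A Matching Example

**Definition 2 (Clustered Inputs).** Let $c^1,\dots,c^M$ be centres of one of two types.

- *Simplex type:* $M\ge2$ and $c^m=\mathbf e_m\in\mathbb R^M$. Put $\kappa=e^{-1}$.
- *Hadamard type:* $M\ge4$ is a power of two. Delete the constant column of a Sylvester–Hadamard matrix, scale the other columns by positive numbers, and take the rows. Put $\kappa=e^{-M/4}$.

Define $\gamma$, and then $\varsigma\in(0,1)$, by

$$\gamma=\frac1{1+(1-\kappa)(1+0.1/M)}=e^{-(1+2\varsigma^2)/4}.\tag{9}$$

This is possible because $e^{-3/4}<0.48<\gamma<0.62<e^{-1/4}$. Let $\xi$ range over the 24 vectors obtained from $(1,\varsigma,\varsigma)$ by cyclic shifts and sign changes. The inputs are all the points $(c^m,\epsilon\xi_1,2\epsilon\xi_2,3\epsilon\xi_3)$, repeated equally often, where $\epsilon>0$ is sufficiently small.

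**Result 2 (No Radius Does Better).** For all $M\ge2$, $p\ge1$, and $\varepsilon>0$, there is a dataset with $n=M+3$ on which the algorithm retains $M$ inducing points and

$$J_\delta(W_t)\ge\big(\tfrac12-\varepsilon\big)\min(M-1,p)^{1/4}\,J^*_\delta\qquad\text{for every }\delta>0.\tag{10}$$

If $M\ge4$ is a power of two and $p\ge M+2$, the same holds for an autoencoder dataset with $n=M+2$.

*Proof:* See Appendix B. ∎

Thus the supremum over datasets of $\inf_\delta J_\delta(W_t)/J^*_\delta$ equals $\frac12q^{1/4}+O(1)$. In the example, the outputs have one dominant direction and many weak ones. The joint problem rewards suppressing the dominant direction alone, while the algorithm shrinks all of them equally.

## IV. Limits of Output-Wise Learning

### A. Learners with a Shared Message

One might hope to remove the loss by tuning each output separately, by nonlinear estimation, or by letting the outputs exchange a summary. The next definition admits all of these.

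**Definition 3 (Output-Wise Learner).** Fix $Z$, $\delta$, $p$, and an integer $B\ge0$. A $B$-bit output-wise learner consists of a message $\mathfrak m(Y)\in\{1,\dots,2^B\}$ and maps $f_1,\dots,f_p$. It returns the matrix $\hat W(Y)$ whose $j$-th column is $f_j(\mathrm y_j,\mathfrak m(Y))$. All maps are arbitrary Borel functions and may depend on $Z$ and $\delta$. Put

$$\rho_B(Z,\delta)=\inf_{\text{learners}}\ \sup_Y\frac{J_\delta(\hat W(Y))}{J^*_\delta},\qquad \rho_B^*(M,p)=\sup_{N\ge M,\ Z\in\mathbb R^{N\times M},\ \delta>0}\rho_B(Z,\delta).\tag{11}$$

The message is computed from all of $Y$. It can therefore simulate any deterministic exchange among the outputs that has at most $2^B$ transcripts.

### B. The Trade-Off Between Robustness and Shared Information

**Result 3 (Main Result).** Let $M\ge2$, $p\ge1$, $B\ge0$, and $Q=\max\{1,\,qM/(M+B)\}$.

1. We have
$$\tfrac1{15}\,Q^{1/4}\le\rho^*_B(M,p)\le13\,Q^{1/4}.\tag{12}$$
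2. Along any sequence of triples $(M,p,B)$ with $q\to\infty$, the ratio $\rho_B^*(M,p)/q^{1/4}$ tends to $\frac12$ if and only if $B/M\to0$.
3. The lower bounds in 1) and 2) already hold for the matrices $Z$ of simplex-type inputs with $\sigma^2=1$. They remain valid if every $f_j$ also receives the exact matrices $Y^T(ZZ^T)^kY$ for all $k\ge0$.

*Proof:* The lower bounds are proved in Appendix C and the upper bounds in Appendix D. ∎

The matrices in 3), together with $Z$ and $\tau$, determine $\hat\beta^{-1}$. So the lower bounds also cover the real-valued parameter that the algorithm shares among its outputs.

By Results 1 and 3, ridge regression with $t=\delta^2/\sqrt q$ is asymptotically optimal in the worst case, including the constant, among all output-wise learners sharing $o(M)$ bits. A worst-case factor $C$ requires $B\ge M\big(q/(15C)^4-1\big)$, while $qM$ bits suffice for the factor 13.

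### C. A Given Design Matrix

The loss is not confined to the inputs of Definition 2. For $\zeta>0$, consider the singular values of $Z$ that do not exceed $\zeta$. Let $S(\zeta)^2$ be the sum of the squares of the $p$ largest of them, or of all of them if there are fewer. Put

$$\Psi(Z,\delta)=\inf_{\zeta>0}\max\{1,\ \delta/\zeta,\ S(\zeta)/\delta\}.\tag{13}$$

**Result 4 (Dependence on the Spectrum).** For every $Z\ne0$, $p\ge1$, and $\delta>0$,

$$\tfrac17\Psi(Z,\delta)\le\rho_0(Z,\delta)\le3\Psi(Z,\delta).\tag{14}$$

The lower bound also holds for ridge regression whose parameter is an arbitrary positive function of $Y$. Let $\ell^*$ be the smaller of $p$ and the largest number of singular values in an interval $(\zeta/2,\zeta]$. Then

$$\tfrac1{14}(\ell^*)^{1/4}\le\sup_{\delta>0}\rho_0(Z,\delta)\le4(\ell^*)^{1/4}.\tag{15}$$

*Proof:* See Appendix E. ∎

For example, suppose that the singular values follow a fixed power law in their index, up to fixed constant factors. The smaller half of them then occupies a bounded number of such intervals. Hence $\ell^*$ has order $q$, and a loss of order $q^{1/4}$ occurs at some radius.

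### D. Perturbations of the Samples

As in [7], problem (4) admits every $\Delta_x$ of small norm, whether or not it arises from moving the samples. The order of the lower bound in (12) does not depend on this relaxation.

**Definition 4 (Sample-Level Residual).** Let $\sigma^2=1$, and keep the kernel and the inducing points fixed. Define $J^{\mathrm s}_\delta(W)$ as the largest Frobenius norm of the prediction errors on displaced samples $(x^i+\Delta x^i,\,y^i+\Delta y^i)$, subject to

$$\sum_i\Big(\sum_kw_k(\Delta x^i_k)^2+\|\Delta y^i\|^2\Big)\le\delta^2.$$

**Result 5 (Displaced Samples).** Let $M,p,B,Q$ be as in Result 3. For simplex-type inputs there is a radius $\delta$ at which every $B$-bit output-wise learner satisfies

$$\sup_Y\frac{J^{\mathrm s}_\delta(\hat W(Y))}{\inf_WJ^{\mathrm s}_\delta(W)}\ge\frac{Q^{1/4}}{225}.$$

*Proof:* See Appendix F. ∎

## V. Concluding Remarks

Under Frobenius-bounded perturbations, the robustness theorem for membership-mappings extends to all outputs jointly with the worst-case factor $\frac12q^{1/4}+O(1)$. Within output-wise learning, improving the leading constant takes on the order of $M$ shared bits, and making the factor bounded takes on the order of $qM$.

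These statements concern the worst-case residual of one layer and make no claim about classification accuracy or the encryption protocol. The learners of Appendix D search exponentially large codebooks and serve only to establish tightness. Two questions remain open: the exact leading constant when $B/M$ does not tend to zero, and the largest value of $\ell^*$ that the kernel (1) can produce in a fixed input dimension.

## Appendix A: Proof of Result 1

Put $T=(Z^TZ+tI)^{-1}Z^T$, $H=TZ$, and $D=I-ZT$. The singular value decomposition gives

$$\|T\|\le\frac1{2\sqrt t},\qquad\|H\|\le1,\qquad\|D\|\le1,\qquad DZ=tT^T.\tag{16}$$

Let $W_*$ minimize $J_\delta$; a minimizer exists by (5) and continuity. Put $E_*=Y-ZW_*$, $a=\|W_*\|$, and $b=\|E_*\|_F$. By (5),

$$\delta^2+\delta^2a^2+b^2\le(J^*_\delta)^2.\tag{17}$$

We have $W_t=HW_*+TE_*$ and $Y-ZW_t=tT^TW_*+DE_*$. The perturbed residual of $W_t$ is therefore

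$$\big(DE_*+\Delta_y-\Delta_xHW_*\big)+\big(tT^TW_*-\Delta_xTE_*\big).$$

By (7), the first term has norm at most $J^*_\delta$. For the second, use $\|W_*\|_F^2\le qa^2$ and

$$|\langle F_1,F_2F_3\rangle|\le\|F_1\|\,\|F_2\|_F\|F_3\|_F.\tag{18}$$

Its squared norm is at most

$$\frac{tqa^2}4+\frac{\delta^2b^2}{4t}+\frac{\delta ab}2=\frac{\sqrt q}4(\delta^2a^2+b^2)+\frac{\delta ab}2\le\frac{\sqrt q+1}4(J^*_\delta)^2.$$

This proves (8).

## Appendix B: Proof of Result 2

*Part 1 (Kernel matrices).* Consider the inputs of Definition 2. The centroids $(c^m,0)$ give a mean squared clustering error of at most $14\epsilon^2$. Each cluster holds a fraction $1/M$ of the data, so an optimal solution has a centroid within $O(\sqrt M\epsilon)$ of every centre. For small $\epsilon$, independently of $N$, each cluster is therefore served by its own centroid, which must be its mean. Hence $a^m=(c^m,0)$.

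In the weighted metric of (1), distinct centres have squared distance $2$ in the simplex type and $M/2$ in the Hadamard type. Every input has squared distance $(1+2\varsigma^2)/4$ from its centroid. Let $C\in\{0,1\}^{N\times M}$ be the cluster indicator matrix, so that $C^TC=(N/M)I$. For $\sigma^2=1$,

$$K_{\mathrm{aa}}=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^T,\qquad K_{\mathrm{xa}}=\sqrt\gamma\,CK_{\mathrm{aa}},\qquad Z=\sqrt\gamma\,CK_{\mathrm{aa}}^{1/2}.$$

Let the columns of $L\in\mathbb R^{M\times(M-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Using $\|Z\|_F^2=\gamma N$ and (9), we obtain

$$ZL=\sqrt{\gamma(1-\kappa)}\,CL,\qquad Z^TZL=z^2L,\qquad z^2:=\frac{\gamma(1-\kappa)N}M=\tau.\tag{19}$$

*Part 2 (Outputs).* Use the simplex type. Put $\ell=\min(M-1,p)$ and $\theta=\ell^{1/4}$. Let $X$ be the $\ell\times\ell$ matrix $\operatorname{diag}(\theta,1,\dots,1)$, padded with zeros to size $(M-1)\times p$. Set $Y=\Lambda ZLX$ with $\Lambda>0$.

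By (19), $\|Y\|_F^2/N$ does not depend on $N$, whereas $\tau$ is proportional to $N$. For large $N$, the algorithm thus retains $M$ and $\sigma^2=1$. It returns $W_t=h\Lambda LX$, where $h=z^2/(z^2+t)\le\frac12$ and $h\to\frac12$ as $N\to\infty$. Its residual is $(1-h)Y$. By (5),

$$J_\delta(W_t)^2\ge\Lambda^2\big((1-h)^2z^2\ell+h^2\theta^2\delta^2\big)\ge h^2\theta^2\Lambda^2(z^2\theta^2+\delta^2).\tag{20}$$

Let $W_0$ be $\Lambda LX$ with its first column set to zero, and let $E_0=Y-ZW_0$. Then $\|W_0\|\le\Lambda$, $\|E_0\|_F=\Lambda z\theta$, and $E_0W_0^T=0$. By (6),

$$J^*_\delta\le(\Lambda+1)\sqrt{z^2\theta^2+\delta^2}.$$

The ratio is therefore at least $h\theta\Lambda/(\Lambda+1)$ for every $\delta$. Taking first $\Lambda$ and then $N$ large gives (10).

*Part 3 (Autoencoder).* Let $L$ consist of the nonconstant Hadamard columns divided by $\sqrt M$, and put $\ell=M-1$ and $\theta=\ell^{1/4}$. Let $X$ be an $\ell\times\ell$ diagonal matrix with distinct diagonal entries, the first being $\theta$ and the others lying in $[1,1+1/\Lambda]$. Take the rows of $\Lambda\sqrt{\gamma(1-\kappa)}LX$ as Hadamard-type centres, and let $y^i$ be $x^i$ padded with zeros.

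For small $\epsilon$, the sample covariance is diagonal with $M+2$ distinct positive entries. The encoder thus recovers $x^i$ up to a signed permutation of coordinates, which affects neither the kernel nor k-means.

Now $Y=[\Lambda ZLX\ \ Y'\ \ 0]$, where $Y'$ holds the three offset coordinates and $Z^TY'=0$. So (20) still holds, with $h\to\frac12$. Choose $\epsilon$ so small that $\|Y'\|_F\le z\theta$; both sides are proportional to $\sqrt N$. Pad $W_0$ with zero columns. Then $\|W_0\|\le\Lambda+1$, $\|E_0\|_F\le(\Lambda+1)z\theta$, and $E_0W_0^T=0$. The ratio is at least $h\theta\Lambda/(\Lambda+2)$ for every $\delta$, and (10) follows as before.

## Appendix C: Lower Bounds in Result 3

*Part 1 (A random family).* Let $r,\ell\ge1$ and $d\ge r\ell$ be integers, and let $\theta\ge1$. Put $v=\mathbf 1/\sqrt\ell\in\mathbb R^\ell$. Let $O=[O^1\cdots O^r]$ be a uniformly distributed $d\times r\ell$ matrix with orthonormal columns, split into blocks of $\ell$ columns. Define

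$$X^g=O^g\big(I+(\theta-1)vv^T\big),\qquad u^g=O^gv,\qquad X=[X^1\cdots X^r].\tag{21}$$

Thus $X^gv=\theta u^g$.

Let $\mathfrak m$ be a function of $X$ with at most $2^B$ values. Let $A=[A^1\cdots A^r]$ be a matrix each of whose columns is a function of $\mathfrak m$ and of the corresponding column of $X$. Put

$$R^2=\tfrac1r\,\mathbb E\|X-A\|_F^2,\qquad P^2=\mathbb E\|A\|^2.$$

We seek lower bounds on these quantities and may assume that they are finite.

Let $\pi$ be a uniform permutation of $\{1,\dots,\ell\}$, independent of $O$. Let $\mathcal F_s$ be generated by $\mathfrak m$, the indices $\pi(1),\dots,\pi(s)$, and the columns with these indices in all $r$ blocks of $X$. Define

$$\psi_s^g=u^g-\mathbb E[u^g\mid\mathcal F_s],\qquad\phi_s=\frac1r\sum_g\mathbb E\|\psi^g_s\|^2.$$

Then $1\ge\phi_0\ge\phi_1\ge\cdots$.

*Part 2 (Revealing one more column).* We claim that

$$\theta\phi_s\le P\sqrt{\phi_s}+R\sqrt{\phi_s-\phi_{s+1}}\qquad(0\le s<\ell).\tag{22}$$

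Put $j=\pi(s+1)$, and let $\iota\in\{0,1\}^\ell$ indicate the indices outside $\{\pi(1),\dots,\pi(s)\}$. Given $O$ and $\pi(1),\dots,\pi(s)$, the vector $\psi^g_s$ is fixed and $\mathbf e_j$ has mean $\iota/(\ell-s)$. Moreover, $\psi^g_s$ is orthogonal in expectation to every square-integrable $\mathcal F_s$-measurable vector, including $X^g(\mathbf 1-\iota)$. Hence

$$\mathbb E\langle X^g\mathbf e_j,\psi^g_s\rangle=\frac{\mathbb E\langle X^g\mathbf 1,\psi^g_s\rangle}{\ell-s}=\frac{\theta\sqrt\ell}{\ell-s}\,\mathbb E\|\psi^g_s\|^2,$$

$$\mathbb E\langle A^g\mathbf e_j,\psi^g_s\rangle=\frac{\mathbb E\langle A^g\iota,\psi^g_s\rangle}{\ell-s}\le\frac{\mathbb E\big[\|A\|\,\|\psi^g_s\|\big]}{\sqrt{\ell-s}}.$$

The column-wise structure of $A$ makes $(X^g-A^g)\mathbf e_j$ measurable with respect to $\mathcal F_{s+1}$. Therefore

$$\mathbb E\langle(X^g-A^g)\mathbf e_j,\psi^g_s\rangle=\mathbb E\langle(X^g-A^g)\mathbf e_j,\psi^g_s-\psi^g_{s+1}\rangle.$$

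Average over $g$. The first vector on the right has mean squared norm $R^2/\ell$, because $j$ is uniform and independent of $O$. The second has mean squared norm $\phi_s-\phi_{s+1}$, by orthogonality of martingale increments. The Cauchy–Schwarz inequality now gives

$$\frac{\theta\sqrt\ell}{\ell-s}\,\phi_s\le\frac{P\sqrt{\phi_s}}{\sqrt{\ell-s}}+\frac{R\sqrt{\phi_s-\phi_{s+1}}}{\sqrt\ell}.$$

Multiplying by $\sqrt{\ell-s}$ and using $\ell-s\le\ell$ proves (22).

*Part 3 (What remains hidden).* We claim that, for $0\le k<\ell$,

$$\phi_k\ge(1-\eta)\,\omega_k,\qquad\omega_k=\frac{\ell-k}{\ell-k+k\theta^2},\qquad\eta=\frac{4.2\,B}{r(d-rk)}.\tag{23}$$

Any $k$ columns of $X^g$ have Gram matrix $I+\frac{\theta^2-1}\ell\mathbf 1\mathbf 1^T$, and each has inner product $\theta/\sqrt\ell$ with $u^g$. The squared distance from $u^g$ to their span is thus $\omega_k$.

Different blocks span orthogonal subspaces. So the components of $u^1,\dots,u^r$ orthogonal to all revealed columns form a matrix $\sqrt{\omega_k}\,U$, where $U$ is an orthonormal $r$-frame in a space of dimension $d'=d-rk\ge r$. Condition on the revealed indices and columns, but not on $\mathfrak m$. By rotation invariance, $U$ is uniformly distributed.

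We use a standard Gaussian comparison (see [12]). A standard Gaussian $d'\times r$ matrix has the polar decomposition $\Gamma=U\Sigma$, with $\Sigma$ independent of $U$ and $\mathbb E\Sigma=\lambda I$. Also,

$$\mathbb E\operatorname{tr}\Sigma^2=rd',\qquad\mathbb E\operatorname{tr}\Sigma^4=rd'(d'+r+1).$$

Hölder's inequality $(\mathbb E\operatorname{tr}\Sigma^2)^3\le(\mathbb E\operatorname{tr}\Sigma)^2\,\mathbb E\operatorname{tr}\Sigma^4$ gives $\lambda^2\ge d'^2/(d'+r+1)\ge d'/3$. By Jensen's inequality, every fixed $F$ satisfies

$$\mathbb E\,e^{\lambda\langle F,U\rangle}\le\mathbb E\,e^{\langle F,\Gamma\rangle}=e^{\|F\|_F^2/2}.$$

Next we apply the usual entropy bound for conditional means (compare [13]). Suppose that a value of the message has probability $\wp>0$ and gives $U$ the conditional mean $\bar U$. Taking $F=\lambda\bar U$ yields

$$\wp\,e^{\lambda^2\|\bar U\|_F^2}\le e^{\lambda^2\|\bar U\|_F^2/2},\qquad\text{so}\qquad\|\bar U\|_F^2\le\frac{6\ln(1/\wp)}{d'}.$$

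Averaging over at most $2^B$ values gives $\mathbb E\|\bar U\|_F^2\le6B\ln2/d'\le4.2B/d'$. Since $\phi_k=\omega_k(1-\mathbb E\|\bar U\|_F^2/r)$, (23) follows.

*Part 4 (Summation).* Now take $\theta=\ell^{1/4}$ and $1\le k<\ell$ with $\eta<1$. Put $\Phi=R^2+\theta^2P^2$. By (22) and the Cauchy–Schwarz inequality,

$$\theta^2\phi_s^2\le\Phi\,\big(\phi_s-\phi_{s+1}+\phi_s/\theta^2\big).$$

For $s<k$ we have $\phi_s\ge\phi_{s+1}\ge\phi_k>0$, so

$$\frac{\theta^2}\Phi\le\frac1{\phi_{s+1}}-\frac1{\phi_s}+\frac1{\theta^2\phi_k}.$$

Average over $s=0,\dots,k-1$, use $\phi_0\le1$ and (23), and multiply by $\theta^2=\sqrt\ell$. This gives

$$\frac\ell\Phi\le\Omega:=\frac1{1-\eta}\Big(1+\frac{\eta\sqrt\ell}k+\frac{\ell+k\sqrt\ell}{\ell-k}\Big).\tag{24}$$

*Part 5 (Reduction).* Take $Z,L,z$ from (19) for simplex-type inputs. Let $d=M-1$ and $r\ell\le q':=\min(d,p)$. Put

$$Y=\Lambda ZL[X\ \ 0],\qquad\delta=z\theta\sqrt r.$$

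Let $W_0$ have the blocks $\Lambda LO^g(I-vv^T)$, followed by zero columns. Its residual $E_0$ has the blocks $\Lambda\theta ZLu^gv^T$. Hence $E_0W_0^T=0$, $\|E_0\|_F=\Lambda\delta$, and $\|W_0\|\le\Lambda$. By (6), every realization satisfies

$$J^*_\delta\le(\sqrt2\Lambda+1)\delta.$$

Given a learner, let $A$ consist of the first $r\ell$ columns of $L^T\hat W/\Lambda$. This matrix has the structure assumed in Part 1. The matrix $ZL/z$ has orthonormal columns and $(ZL/z)^TZ=zL^T$, so $\|Y-Z\hat W\|_F\ge\Lambda z\|X-A\|_F$. By (5),

$$\mathbb EJ_\delta(\hat W)^2\ge\mathbb E\big[\|Y-Z\hat W\|_F^2+\delta^2\|L^T\hat W\|^2\big]\ge\Lambda^2\delta^2\Phi/\theta^2.\tag{25}$$

Combining this with (24) and letting $\Lambda\to\infty$ gives

$$\rho_B(Z,\delta)\ge\ell^{1/4}/\sqrt{2\Omega}.\tag{26}$$

For fixed $\Lambda$, every matrix $Y^T(ZZ^T)^iY$ is a fixed multiple of the zero-padded $X^TX$, which does not depend on $O$. Supplying these matrices to the learner therefore changes nothing. This accounts for statement 3).

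*Part 6 (Parameters).* If $Q<272$, the lower bound in (12) follows from $\rho_B\ge1$. Otherwise take

$$r=\max\{1,\lceil34B/M\rceil\},\qquad\ell=\lfloor q'/r\rfloor,\qquad k=\lfloor\sqrt\ell\rfloor.$$

Since $q'\ge q/2$ and $r\le34(1+B/M)$, we have $q'/r\ge Q/68\ge4$. Thus $\ell\ge\max\{4,Q/85\}$, $k\le\ell/2$, and $\sqrt\ell/k\le3/2$. Also $d-rk\ge d/2\ge M/4$, so $\eta\le\frac12$. Hence $\Omega\le2(1+\frac34+4)<12$, and (26) gives

$$\rho_B(Z,\delta)\ge(Q/85)^{1/4}/\sqrt{24}\ge Q^{1/4}/15.$$

Finally, suppose that $q\to\infty$ and $B/M\to0$. Take $r=1$, $\ell=q'\ge q-1$, and $k=1+\lfloor\sqrt{\ell B/M}\rfloor$. Then $k=o(\sqrt\ell)$, $\eta=O(B/M)$, and $\eta\sqrt\ell/k=O(\sqrt{B/M})$. So $\Omega\to2$, and $\liminf\rho^*_B/q^{1/4}\ge\frac12$.

## Appendix D: Upper Bounds in Result 3

Ridge regression with $t=\delta^2/\sqrt q$ uses no message. By Result 1, $\limsup\rho^*_B/q^{1/4}\le\frac12$ whenever $q\to\infty$, which completes the "if" direction of statement 2). It remains to prove the upper bound in (12) and the "only if" direction.

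*Part 1 (From a codebook to a learner).* Call a finite set $\mathcal C$ of $M\times r$ matrices of Frobenius norm at most one a *$\vartheta$-codebook* if the following holds. For every $F\in\mathbb R^{M\times p}$ with $\|F\|_F\le1$, there are $U\in\mathcal C$ and $V\in\mathbb R^{r\times p}$ with $\|V\|\le1$ and $\|F-UV\|\le\vartheta$.

Suppose that $|\mathcal C|\le2^B$, $r\vartheta^2\le2$, and $\chi:=\vartheta\sqrt q\ge1$. We show that

$$\rho^*_B(M,p)\le\tfrac12\sqrt\chi+6\chi^{1/4}.\tag{27}$$

Identify $\mathbb R^M$ isometrically with a subspace of $\mathbb R^N$ containing the range of $Z$, and let $\Pi$ be the orthogonal projection onto it. Put $t=\delta^2\chi/q$ and $\mu=\delta\chi^{-1/4}$. For $U\in\mathcal C$, form $\tilde Z=[Z\ \ \mu U]$ and define $\tilde T,\tilde H,\tilde D$ from $\tilde Z$ as in Appendix A. Note that $\tilde T=\tilde T\Pi$.

Split $\tilde TY$ into its first $M$ rows $\hat W$ and its last $r$ rows $W'$. The learner returns $\hat W$, and the message names the first $U$ minimizing $J_\delta(\hat W)$. This learner is output-wise, so it suffices to exhibit one good $U$.

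Use $W_*,E_*,a,b$ from Appendix A. Write $\Pi E_*=bF$ with $\|F\|_F\le1$, and choose $U,V$ for this $F$. Then $Y=\tilde Z\tilde W_*+\tilde E$, where

$$\tilde W_*=W_1+W_2,\qquad W_1=\begin{bmatrix}W_*\\0\end{bmatrix},\qquad W_2=\begin{bmatrix}0\\bV/\mu\end{bmatrix},\qquad\tilde E=E_*-bUV.$$

We have $\|\tilde E\|_F\le2b$ and $\|\Pi\tilde E\|\le\vartheta b$. By (16) and (17),

$$\delta\|\tilde T\tilde E\|\le\tfrac12\sqrt\chi\,b,\qquad\delta\sqrt{1+\|\tilde W_*\|^2}\le\sqrt{\delta^2+\delta^2a^2+\sqrt\chi\,b^2}\le\chi^{1/4}J^*_\delta.\tag{28}$$

Put $\tilde\Delta=[\Delta_x\ \ 0]$. Since $\tilde TY=\tilde H\tilde W_*+\tilde T\tilde E$, the perturbed residual of $\hat W$ equals

$$\big(t\tilde T^TW_1-\tilde\Delta\tilde T\tilde E\big)+t\tilde T^TW_2+\tilde D\tilde E+\big(\Delta_y-\tilde\Delta\tilde H\tilde W_*\big)+\mu UW'.$$

The Frobenius norms of the five terms are bounded as follows.

1. By (16), (18), and (28), the square of the first is at most $\frac\chi4(\delta^2a^2+b^2)+\delta ab\le\frac{\chi+2}4(J^*_\delta)^2$.
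2. The second is at most $\sqrt{tr}\,b/(2\mu)\le J^*_\delta$, because $tr=\delta^2r\vartheta^2/\chi\le2\delta^2/\chi$.
3. The third is at most $2J^*_\delta$.
4. The fourth is at most $\chi^{1/4}J^*_\delta$, by (28).
5. The fifth is at most $\mu\|\tilde TY\|\le(1+\frac12\chi^{1/4})J^*_\delta$, by (28).

Adding these and using $\sqrt{\chi+2}\le\sqrt\chi+1$ proves (27).

*Part 2 (A codebook of rank $r$).* Let $1\le r\le q$. Let $\mathcal K$ be the set of $M\times r$ matrices of Frobenius norm at most one whose columns are orthogonal and of nonincreasing length. Let $\mathbb B$ be the unit ball of the spectral norm, and put $\Theta=\operatorname{diag}(i^{-1/2})_{i\le r}$. The $i$-th column of a member of $\mathcal K$ has length at most $i^{-1/2}$, so $\mathcal K\subset\mathbb B\Theta$.

Choose a maximal subset $\mathcal C\subset\mathcal K$ with pairwise spectral distances exceeding $r^{-1/2}$. The balls of radius $\frac12r^{-1/2}$ around its points are disjoint and lie in $\frac32\mathbb B\Theta$. Comparing volumes gives

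$$|\mathcal C|\le(3\sqrt r)^{Mr}(r!)^{-M/2}\le(3\sqrt e)^{Mr}<2^{3Mr}.$$

Given $F$, write its best rank-$r$ approximation as $U_0V$, where $U_0\in\mathcal K$ and the rows of $V$ are right singular vectors of $F$. Take $U\in\mathcal C$ within $r^{-1/2}$ of $U_0$. The matrices $F-U_0V$ and $(U_0-U)V$ have orthogonal row spaces and spectral norms at most $r^{-1/2}$. Hence $\mathcal C$ is a $\sqrt{2/r}$-codebook.

If $B\ge3M$, take $r=\min\{q,\lfloor B/(3M)\rfloor\}$. Since $\lfloor x/3\rfloor\ge(1+x)/7$ for $x\ge3$, we have $q/r\le7Q$. Then (27) gives

$$\rho^*_B\le6.5\,(2q/r)^{1/4}\le6.5\,(14Q)^{1/4}<13Q^{1/4}.$$

If $B<3M$, then $q\le4Q$, and Result 1 gives $\rho^*_B\le2q^{1/4}\le3Q^{1/4}$. This completes (12).

*Part 3 (A short message).* Suppose that $B\ge cM$ along a subsequence, with $c>0$ fixed. Fix an integer $g>2/c$, and split the $M$ coordinates into $g$ groups of size at most $\lceil M/g\rceil$. In each coordinate subspace, take a 1-net of the unit sphere with at most $3^{\lceil M/g\rceil}$ points. The union $\mathcal C$ has at most $2^B$ points for large $M$. Every unit vector has inner product at least $c_0=1/(2\sqrt g)$ with some member of $\mathcal C$.

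Let $(s,u,v)$ be a leading singular triple of $F$, and choose $U\in\mathcal C$ with $\langle U,u\rangle\ge c_0$. The choice $V=0$ gives $\|F-UV\|^2=s^2$. The choice $V=c_0sv^T$ gives $\|F-UV\|_F^2\le1-c_0^2s^2$. The smaller of these two bounds is at most $1/(1+c_0^2)$.

Thus $\mathcal C$ is a $\vartheta$-codebook with $r=1$ and $\vartheta=(1+c_0^2)^{-1/2}$. By (27), along the subsequence,

$$\limsup\rho^*_B/q^{1/4}\le\tfrac12\sqrt\vartheta<\tfrac12.$$

## Appendix E: Proof of Result 4

*Part 1 (Upper bound).* Split $Z=Z_1+Z_0$, where $Z_1$ carries the singular values exceeding $\zeta$. Return $\hat W=Z_1^+Y$, where $Z_1^+$ is the pseudoinverse. With $H=Z_1^+Z_1$ and $D=I-Z_1Z_1^+$, the perturbed residual is

$$\big(DE_*+\Delta_y-\Delta_xHW_*\big)+Z_0W_*-\Delta_xZ_1^+E_*.$$

Since $W_*$ has rank at most $p$, we have $\|Z_0W_*\|_F\le S(\zeta)a$. By (7) and (17),

$$J_\delta(\hat W)\le\big(1+S(\zeta)/\delta+\delta/\zeta\big)J^*_\delta.$$

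Taking the infimum over $\zeta$ gives the upper bound in (14).

*Part 2 (Lower bound).* We may assume $\Psi>1$. Take $1\le\theta<\Psi$ and $\zeta=\delta/\theta$. Then (13) forces $S(\zeta)>\theta\delta$.

Sort the nonzero singular values counted in $S(\zeta)$ into the bands $(\zeta_k/2,\zeta_k]$, where $\zeta_k=2^{-k}\zeta$ for $k\ge0$. Let band $k$ contain $\ell_k$ of them. Then $\sum\ell_k\le p$ and $\sum\ell_k\zeta_k^2>\theta^2\delta^2$.

Let $L$ collect the corresponding right singular vectors. Let $X$ be block diagonal, with one independent block $X_k$ of the form (21) for each nonempty band, using $r=1$, $d=\ell=\ell_k$, and the present $\theta$. Put $Y=\Lambda ZL[X\ \ 0]$.

Remove the direction $v$ from each block, as in Part 5 of Appendix C. This gives a matrix $W_0$ with $\|W_0\|\le\Lambda$, $E_0W_0^T=0$, and $\|E_0\|_F^2\le\Lambda^2\theta^2\sum\zeta_k^2\le\frac43\Lambda^2\delta^2$. Hence

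$$J^*_\delta\le\big(\sqrt{7/3}\,\Lambda+1\big)\delta.\tag{29}$$

Given a learner without a message, let $A_k$ be the diagonal blocks of $L^T\hat W/\Lambda$, and define $R_k,P_k$ as in Part 1 of Appendix C. By (5),

$$\mathbb EJ_\delta(\hat W)^2\ge\Lambda^2\Big(\tfrac14\sum_k\zeta_k^2R_k^2+\delta^2\max_kP_k^2\Big).$$

In block $k$, (23) with $B=0$ gives $\phi_0=1$ and $1-\phi_1\le\theta^2/\ell_k$; the latter is trivial if $\ell_k=1$. Thus (22) at $s=0$ yields

$$\theta\le P_k+\theta R_k/\sqrt{\ell_k}.$$

So either some $P_k\ge\theta/2$, or $R_k^2\ge\ell_k/4$ for all $k$. In both cases $\mathbb EJ_\delta(\hat W)^2\ge(\Lambda\theta\delta/4)^2$. Compare this with (29), and let $\Lambda\to\infty$ and then $\theta\to\Psi$. Since $4\sqrt{7/3}<7$, the lower bound in (14) follows.

*Part 3 (A data-dependent ridge parameter).* On the same family, $W_t=\Lambda L\operatorname{diag}(h_i)[X\ \ 0]$, where $h_i=z_i^2/(z_i^2+t)$ and the $z_i$ are the counted singular values.

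If some $z_i^2\ge3t$, all shrinkage factors in its band are at least $3/7$, so $\|W_t\|\ge\frac37\Lambda\theta$. Otherwise $1-h_i\ge\frac14$ for all $i$. The rows of $X$ have length at least one, so the residual then has norm at least $\Lambda S(\zeta)/4$. Hence $J_\delta(W_t)\ge\Lambda\theta\delta/4$ for every $t$, and we conclude as in Part 2.

*Part 4 (Proof of (15)).* We always have $S(\zeta)^2\le\frac43\ell^*\zeta^2$. Taking $\zeta=\delta(\ell^*)^{-1/4}$ gives $\Psi\le\sqrt{4/3}\,(\ell^*)^{1/4}$.

Conversely, let $(\zeta_*/2,\zeta_*]$ contain at least $\ell^*$ singular values, and put $\delta=\zeta_*(\ell^*)^{1/4}$. For $\zeta<\zeta_*$ we have $\delta/\zeta\ge(\ell^*)^{1/4}$. For $\zeta\ge\zeta_*$ we have $S(\zeta)/\delta\ge\frac12(\ell^*)^{1/4}$. Thus $\Psi\ge\frac12(\ell^*)^{1/4}$ at this radius, and (14) implies (15).

## Appendix F: Proof of Result 5

*Part 1 (Comparison from above).* The vector $K_{\mathrm{aa}}^{-1/2}(kr(x,a^m))_{m\le M}$ represents, in an orthonormal basis, the projection of $kr(x,\cdot)$ onto the span of the functions $kr(a^m,\cdot)$ in the reproducing kernel Hilbert space. In that space,

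$$\|kr(x,\cdot)-kr(x',\cdot)\|^2=2-2kr(x,x')\le\sum_kw_k(x_k-x_k')^2.$$

Every admissible displacement thus induces an admissible perturbation in (4), and $J^{\mathrm s}_\delta\le J_\delta$.

*Part 2 (Comparison from below).* Take simplex-type inputs and $\delta^2\le N$. Given $W$, let $\alpha=K_{\mathrm{aa}}^{-1/2}W$, and choose unit vectors $u,v$ with $\alpha v=\|\alpha\|u$. Move the first $M$ coordinates of each sample in cluster $m$ by the vector $\mathrm h$ defined by

$$\mathrm h_m=0,\qquad\sinh\mathrm h_l=\delta u_l/\sqrt N\quad(l\ne m).$$

Then $\|\mathrm h\|^2\le\delta^2/N\le1$. This displacement of the dataset and its negative are both admissible.

After a move by $\pm\mathrm h$, the kernel value with $a^l$ is $\sqrt\gamma\exp(-1-\|\mathrm h\|^2/2\pm\mathrm h_l)$ for $l\ne m$. The value with $a^m$ does not depend on the sign. Half the difference of the two predictions therefore has inner product with $v$ at least

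$$\sqrt\gamma\,e^{-3/2}\,\frac\delta{\sqrt N}\,\|\alpha\|\,(1-u_m^2).$$

The mean of $1-u_m^2$ over the clusters is $1-1/M\ge\frac12$. One of the two residual matrices has norm at least that of half their difference. Since $\gamma>0.48$, it follows that $J^{\mathrm s}_\delta(W)\ge\delta\|\alpha\|/14$.

Also $J^{\mathrm s}_\delta(W)\ge\|Y-ZW\|_F$ and $L^TW=\sqrt{1-\kappa}\,L^T\alpha$. Hence

$$\|Y-ZW\|_F^2+\delta^2\|L^TW\|^2\le15^2J^{\mathrm s}_\delta(W)^2.\tag{30}$$

*Part 3 (Conclusion).* The claim is trivial if $Q<272$. Otherwise, use the parameters chosen for (12) in Part 6 of Appendix C. Their radius satisfies $\delta^2=z^2r\sqrt\ell\le(N/M)\,r\ell\le N$, so (30) applies.

The left side of (30) is the quantity whose expectation is bounded below in (25). By Part 1, the upper bound on $J^*_\delta$ also bounds $\inf_WJ^{\mathrm s}_\delta(W)$. The lower bound $Q^{1/4}/15$ therefore loses at most a further factor of 15.
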